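# An Exact Thermodynamic Limit for Efficient Score-Based Generation

Claude

*Autonomous unpublished manuscript*

## Abstract

Generating data from thermal noise in time $\tau$ produces entropy at least $W_2^2/\tau$, where $W_2$ is the Wasserstein distance between noise and data. We show that access to the true score does not make this limit attainable, and we find the limit that replaces it. For mixtures of exponentially many random points in dimension $d$, we determine the exact tradeoff between negative log-likelihood and entropy production over all Langevin machines controlled by $e^{o(d)}$ score evaluations. For a Gaussian prior, the constant in this tradeoff is the transport cost of the probability flow ODE, and it strictly exceeds the optimal transport cost. For bistable hardware, the ratio between the two limits can be arbitrarily large. Under a standard cryptographic assumption, an extensive gap persists even when the score is supplied as a short explicit program.

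## 1 Introduction

Diffusion models originate in non-equilibrium thermodynamics [1, 2], and several recent works use that connection to bound their performance. Kodama and Hinczewski [3] proposed a lower bound on the negative log-likelihood (NLL) in terms of the entropy rate of the learned score. They view the score network as a Maxwell's demon and suggest that such bounds become design targets on thermodynamic hardware. Their inequality reduces to $\mathrm{NLL}\ge S_0$, the data entropy, when the score is exact. It therefore leaves open how much a demon with a perfect score must dissipate.

Without computational constraints, the answer is given by optimal transport [4, 5], and this has been used to argue for optimal transport protocols in generative modeling [6]. The probability flow of a diffusion model was conjectured to be an optimal transport [7]. The conjecture is false [8], although the flow is optimal up to a logarithmic factor [9]. Meanwhile, *sampling* from accurate scores takes only $\widetilde\Theta(\sqrt d)$ evaluations [10, 11, 12]. One may hope that a few more evaluations would also buy minimal dissipation.

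We prove that they do not. For random mixtures, every machine that runs for time $\tau$, produces entropy $\Sigma$, and uses $e^{o(d)}$ score evaluations obeys

$$\mathrm{NLL}\;\ge\;S_0+\log\frac{C_{\rm diff}}{\tau\Sigma/d+o(1)} .$$

Polynomially many evaluations attain every point of this tradeoff. The constant $C_{\rm diff}$ is explicit and, apart from one degenerate case, larger than the optimal transport cost per dimension.

Earlier hardness results for optimal transport include high-precision evaluation of its value [13]. Our gap is a constant fraction of the cost and holds with the score given. Extra dissipation under restricted control was studied in [14], and computational limits on quantum erasure in [15]. The closest analogue of our threshold is the algorithmic threshold of the continuous random energy model [16].

## 2 Background

### 2.1 Score-Based Diffusion Models

Fix three objects:

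- a rate $R>0$;
- a pixel law $\mu$ on $[-1,1]$ with density between $1/K$ and $K$, such as the uniform law;
- an equilibrium law $\rho=\rho_0*\mathcal N(0,a^2)$ with $a>0$ and $\rho_0$ compactly supported, such as a Gaussian or a double well.

Draw $n=\lfloor e^{Rd}\rfloor$ independent *centres* $c_1,\dots,c_n$ from $P=\mu^{\otimes d}$, and put

$$p_\sigma=\frac1n\sum_{k=1}^n\mathcal N(c_k,\sigma^2I_d),\qquad p_{\rm data}=p_\eta,\qquad \eta=1/d .$$

The *posterior* at $(y,\sigma)$ weights each centre proportionally to $e^{-|y-c_k|^2/2\sigma^2}$. Its mean is the denoiser $D_\sigma(y)=y+\sigma^2\nabla\log p_\sigma(y)$, so evaluating the denoiser amounts to evaluating the score. The probability flow ODE is $dy/d\sigma=(y-D_\sigma(y))/\sigma$. It maps the Gaussian seed $G=\lim_{\sigma\to\infty}y_\sigma/\sigma$ to the sample $y_\eta$.

Throughout, $Z$ denotes standard Gaussian noise. For a single pixel, let $U\sim\mu$ and $Y=U+\sigma Z$. Write $q_\sigma$ for the density of $Y$, $m_\sigma(y)=\mathbb E[U\mid Y=y]$, and $\mathrm{mmse}(\sigma)=\mathbb E(U-m_\sigma(Y))^2$. Let $\lambda_\sigma$ be the law of $m_\sigma(Y)$.

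The mutual information $I(\sigma)=I(U;Y)$ decreases continuously and strictly from $\infty$ to $0$. Define $\sigma_c$ by $I(\sigma_c)=R$. This is the *collapse* transition of Biroli, Bonnaire, de Bortoli and Mézard [17]. Our two constants are

$$C_{\rm diff}=\mathrm{mmse}(\sigma_c)+W_2^2(\rho,\lambda_{\sigma_c}),$$

$$C_{\rm OT}=\inf\{\mathbb E(G-U)^2:\ G\sim\rho,\ U\sim\mu,\ I(G;U)\le R\}.$$

### 2.2 Stochastic Thermodynamics

A *protocol* is an overdamped Langevin system with unit temperature and mobility,

$$dX_t=F(t,X_t)\,dt+\sqrt2\,dB_t,\qquad 0\le t\le\tau .$$

The state $X_t=(x_t,x_t')$ has $d$ visible coordinates and any finite number of hidden ones. We assume that $\mathbb E\int|F|^2dt<\infty$ and that the initial law has finite second moment and differential entropy. If $\pi_t$ is the density of $X_t$, the entropy production [18] is

$$\Sigma=\int_0^\tau\mathbb E|v_t(X_t)|^2dt,\qquad v_t=F-\nabla\log\pi_t .$$

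The excess NLL is $\mathrm{NLL}-S_0=\mathrm{KL}(p_{\rm data}\|\mathrm{law}(x_\tau))$. Among all protocols carrying $\rho^{\otimes d}$ to $p_{\rm data}$, the infimum of $\tau\Sigma$ is $W_2^2(\rho^{\otimes d},p_{\rm data})$ [4, 5].

**Definition.** A *$Q$-query demon* knows $\mu,\rho,R$, watches the trajectory, and has unlimited memory and computing power. It learns about the centres only through $Q$ adaptive queries $(y,\sigma)\in\mathbb R^d\times(0,\infty]$, made at times fixed in advance. Each query returns $D_\sigma(y)+Z/Q$ with fresh $Z$, together with one posterior sample. Its random seed and its queries before time $0$ form the *training record*.

A protocol, which may depend on the centres and the training record, is a *$Q$-query protocol* if such a demon produces a bounded non-anticipating force estimate $\widehat F_t$ with

$$\mathbb E\,\mathrm{KL}(\pi_0\|\pi^{\rm eq})+\frac14\,\mathbb E\int_0^\tau|F(t,X_t)-\widehat F_t|^2dt\le1. \tag{1}$$

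Here $\pi^{\rm eq}$ is a fixed law with visible marginal $\rho^{\otimes d}$.

Condition (1) says that the demon, starting from equilibrium, reproduces the whole trajectory to within one nat. The term $Z/Q$ models finite precision and may be exponentially small. A query with $\sigma=\infty$ supplies a training example. Both $\Sigma$ and the excess NLL are computed given the centres and the training record, and then averaged.

## 3 Main Results

### 3.1 The Tradeoff Between Likelihood and Entropy Production

**Theorem 1.** *Fix $\mu,\rho,R$ and $\varepsilon>0$.*

*(a) There is $\kappa>0$ such that, for all large $d$, every $Q$-query protocol with $(1+\tau)\log(dQ)\le\kappa d$ satisfies*

$$\boxed{\ \frac{\tau\Sigma}{d}\;\ge\;C_{\rm diff}\;e^{-(\mathrm{NLL}-S_0)}-\varepsilon .\ } \tag{2}$$

*(b) For fixed $\tau>0$ and $\Delta\ge0$, and all large $d$, there is a protocol with $Q=d^{O(1)}$, $\mathrm{NLL}-S_0\le\Delta$, and $\tau\Sigma/d\le C_{\rm diff}e^{-\Delta}+\varepsilon$.*

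The proofs are in Appendices B–D. Part (a) has two steps. First, when a typical centre is discovered, it lies at least a certain distance from the current state, however the query was chosen. Second, thermal fluctuations cannot close that distance. It must be covered by probability current, which produces entropy.

### 3.2 Connection to Optimal Transport and Maxwell's Demon

**Theorem 2.** *Fix $\mu,\rho,R$.*

*(a) $\mathbb E\,W_2^2(\rho^{\otimes d},p_{\rm data})/d\to C_{\rm OT}$.*

*(b) Suppose an algorithm receives $G\sim\rho^{\otimes d}$, makes $e^{o(d)}$ queries, and outputs $x$ whose law has expected total variation distance $o(1)$ from $p_{\rm data}$. Then $\mathbb E|x-G|^2/d\ge C_{\rm diff}-o(1)$.*

*(c) For $\rho=\mathcal N(0,1)$, the probability flow satisfies $\mathbb E|y_\eta-G|^2/d\to C_{\rm diff}$.*

Part (a) is a form of output-constrained source coding [19] and is included for comparison. Parts (b) and (c) give a computational version of the conjecture in [7]: on this ensemble, no subexponential algorithm transports noise to data more cheaply than the probability flow.

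The threshold has a reading in terms of entropy rates. Let $S$ be the entropy of $Y$ and $\dot S=dS/d(\sigma^2)$. Then $I(\sigma)=S-\frac12\log(2\pi e\sigma^2)$ and $\mathrm{mmse}(\sigma)=\sigma^2-2\sigma^4\dot S$. An unrestricted demon uses its $R$ nats of information per coordinate in whichever way minimizes displacement. A score-based demon can acquire them only through the Gaussian channel at $\sigma_c$. It pays for the displacement to the posterior mean and for the residual that it cannot steer.

### 3.3 Explicit Score Programs

The score of a random mixture has no short description. The next theorem shows that the obstruction does not depend on this.

We assume that *lossy functions* exist. This means there are two efficiently samplable, computationally indistinguishable distributions on circuits with $\ell$ input bits. Circuits from the first are injective, and circuits from the second have at most $2^{o(\ell)}$ values. Such families exist under the decisional Diffie–Hellman assumption [20].

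**Theorem 3.** *Assume lossy functions exist. There is $\varepsilon_0>0$ such that the following holds for every $A>0$. Let $p_\sigma$ be the Gaussian smoothing of a law with coordinates bounded by an absolute constant, and let $p_{\rm data}=p_\eta$. Suppose we are given polynomial-time programs that sample $p_{\rm data}$ and compute $\widehat s_\sigma$ with*

$$\int_\eta^\infty\mathbb E_{p_\sigma}|\widehat s_\sigma-\nabla\log p_\sigma|^2\,\sigma\,d\sigma\le d^{-A}.$$

*No randomized polynomial-time algorithm can do either of the following on all such inputs:*

1. *estimate $W^2:=W_2^2(\mathcal N(0,I_d),p_{\rm data})$ to within $\varepsilon_0d$;*
2. *map $G\sim\mathcal N(0,I_d)$ to an output within total variation $o(1)$ of $p_{\rm data}$, with mean squared displacement at most $W^2+\varepsilon_0d$.*

The proof is in Appendix F. The integrated denoising loss does determine the optimal correlation with Gaussian noise up to a factor $\pi/2$ [21]. Theorem 3 shows that no efficient method brings this factor arbitrarily close to $1$.

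## 4 Size of the Gap

Let $T_\sigma$ be the increasing map carrying $q_\sigma$ to $\rho$. Since $m_\sigma$ is also increasing,

$$\mathbb E(U-T_\sigma(Y))^2=\mathrm{mmse}(\sigma)+W_2^2(\rho,\lambda_\sigma). \tag{3}$$

This decomposition appears in distortion–perception theory [22]. At $\sigma_c$ the pair $(T_\sigma(Y),U)$ has mutual information $R$, so $C_{\rm OT}\le C_{\rm diff}$.

**Proposition 4.** *(a) $C_{\rm OT}<C_{\rm diff}$ unless $T_{\sigma_c}$ is affine. For Gaussian $\rho$, the inequality is strict for every $\mu$ and $R$. (b) The ratio $C_{\rm diff}/C_{\rm OT}$ is unbounded over $\mu,\rho,R$.*

*Proof.* (a) Write $T=T_{\sigma_c}$. Relative to $\rho\otimes\mu$, the pair $(T(Y),U)$ has a positive continuous density. Its logarithm is $uT^{-1}(g)/\sigma_c^2$ plus a function of $g$ plus a function of $u$.

If $T$ is not affine, choose a bounded, compactly supported $\phi$ with

$$\int\phi\,d\rho=0,\qquad\int g\,\phi\,d\rho>0,\qquad\int T^{-1}\phi\,d\rho<0 .$$

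Adding a small positive multiple of $\phi(g)(u-\mathbb EU)$ to the density preserves both marginals. To first order it decreases both the information and the cost.

If $\rho$ is Gaussian and $T$ is affine, then $q_{\sigma_c}$ is Gaussian. So is $\mu$, which is impossible.

(b) Let $\rho=\frac12\mathcal N(-1,a^2)+\frac12\mathcal N(1,a^2)$. Take symmetric $\mu$ converging weakly to the uniform law on $\{\pm1\}$ as $a\to0$. Fix a small $\sigma$, and put $R=I(\sigma)$ and $b=e^{-1/2\sigma^2}$.

The binary entropy satisfies $H(p)\le2\sqrt{p(1-p)}$. Averaging this over the posterior gives $R\ge\log2-b-o_a(1)$. For $p=3\sigma^2b$ we have $H(p)>b$. Coupling only the signs of $G$ and $U$, with disagreement probability $p$, therefore gives $C_{\rm OT}\le12\sigma^2b+o_a(1)$.

On the other hand, $C_{\rm diff}\ge\mathrm{mmse}(\sigma)\ge2\,\mathbb P(Z>1/\sigma)-o_a(1)$, and this tail is of order $\sigma b$. Let $a\to0$ and then $\sigma\to0$. ∎

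## 5 Conclusion

The least entropy that a score-based generator can produce is set by computation as well as by the second law.

**Thermodynamic Computing.** On random mixtures, (2) is an attainable target for hardware, while the optimal transport bound is not. For polynomial query budgets, (2) holds for all durations up to order $d/\log d$.

**Design of Generative Models.** Theorem 2 covers any straightening or bridge method that accesses the data through subexponentially many samples and score evaluations. No such method can converge to optimal transport on all data distributions.

**Scope.** The exact constant is proved for random mixtures with independent pixels and for scores of finite precision. The exponent $\kappa$ comes from a compactness argument and is not explicit. Theorem 3 gives a gap but no exact constant.

## A Preliminaries

Constants may depend on $\mu,\rho,R$ and on fixed tolerances, but not on $d$. Scalar maps act on vectors coordinatewise.

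### A.1 Soft Covering

Consider a channel with random input $V$, output $Y$, and information density $\iota=\log\frac{dP_{VY}}{d(P_V\otimes P_Y)}$. Let $V_1,\dots,V_n$ be pairwise independent copies of $V$. The standard soft covering bound [23] is

$$\mathbb E\,\mathrm{KL}\Big(\frac1n\sum_kP_{Y|V_k}\,\Big\|\,P_Y\Big)\le\mathbb E\log(1+e^{\iota}/n). \tag{4}$$

To prove it, draw $Y$ from $V_k$, condition on $(V_k,Y)$, and apply Jensen's inequality to $\log(\frac1n\sum_je^{\iota(V_j,Y)})$. Each term with $j\ne k$ has conditional mean $1$.

For $d$ independent uses of a channel with information below $R$, and $n=\lfloor e^{Rd}\rfloor$, the right side of (4) is $o(d)$ by the law of large numbers. If the single-use $\iota$ has exponential moments, it is $e^{-\Omega(d)}$, because $\log(1+r)\le r^\beta/\beta$ for $0<\beta\le1$. This includes Gaussian channels with bounded input.

### A.2 Monotone Maps

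Uniformly for $\sigma$ in a compact subset of $(0,\infty)$, there is $L$ with

$$L^{-1}\le T_\sigma'\le L,\qquad|T_\sigma''(y)|\le L(1+|y|),\qquad|T_\sigma'''(y)|\le L(1+y^2). \tag{5}$$

Indeed, let $r$ be the density of a compactly supported law convolved with $\mathcal N(0,b^2)$. Then $(\log r)'=-y/b^2+O(1)$ and $(\log r)''=O(1)$. Its quantiles are those of $\mathcal N(0,b^2)$ up to $O(1)$, and its hazard rate $r(y)/\int_y^\infty r$ is asymptotic to $y/b^2$.

Thus $T_\sigma(y)=ay/\sigma+O(1)$. The derivative $T_\sigma'$ is a ratio of hazard rates, so it tends to $a/\sigma$ at $+\infty$, and likewise at $-\infty$. This proves the first bound. The others follow by differentiating $\log T_\sigma'=\log q_\sigma-\log\rho\circ T_\sigma$.

The same argument shows that $\rho$ is a Lipschitz image of a Gaussian. Hence $\rho^{\otimes d}$ satisfies Gaussian concentration and Talagrand's inequality $W_2^2\le O(1)\cdot\mathrm{KL}$, uniformly in $d$.

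### A.3 Proof of Theorem 2(a)

Smoothing by $\eta$ changes $W_2$ by at most $d^{-1/2}$, so we may work with a uniformly random centre $c$.

For the lower bound, fix the centres and couple $c$ with $G\sim\rho^{\otimes d}$. The coordinates of $G$ are independent, so the $d$ coordinatewise mutual informations sum to at most $I(G;c)\le Rd$. Average the joint laws of the coordinate pairs over the coordinates and the centres. The result couples $\rho$ with $\mu$. It has information at most $R$, by convexity in the channel, so its cost is at least $C_{\rm OT}$.

For the upper bound, choose a coupling with information strictly below $R$ and cost at most $C_{\rm OT}+\varepsilon$, mixing with the independent coupling if necessary. Pass each coordinate of $c$ through its channel $U\to G$. By (4) and Talagrand's inequality, the output law has expected squared distance $o(d)$ from $\rho^{\otimes d}$. ∎

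## B What a Query Can Find

For a law $\chi$ on $\mathbb R$, and for $x\in\mathbb R^d$ with empirical coordinate law $L_x$, put

$$\Psi(\chi)=\big(\mathrm{mmse}(\sigma_c)+W_2^2(\chi,\lambda_{\sigma_c})\big)^{1/2},\qquad\psi(x)=\sqrt d\,\Psi(L_x).$$

The function $\psi$ is $1$-Lipschitz, and $\Psi(\rho)^2=C_{\rm diff}$. We show that a newly discovered typical centre lies at distance almost $\psi(x)$ from any point $x$ named in advance.

### B.1 Rigidity of Gaussian Tilts

For $\theta\in\mathbb R$ and $s\ge0$, let $\mu_{\theta,s}(du)=z(\theta,s)^{-1}e^{\theta u-su^2/2}\mu(du)$.

**Lemma B1.** *For every $\varepsilon>0$ there is $\delta>0$ with the following property. Suppose $s\ge0$ and a probability measure $\nu(d\theta)$ satisfy*

$$\int\mathrm{KL}(\mu_{\theta,s}\|\mu)\,d\nu\le R+\delta,\qquad W_2\Big(\int\mu_{\theta,s}\,d\nu,\ \mu\Big)\le2\delta .$$

*Let $\bar v$ be the average variance of $\mu_{\theta,s}$ under $\nu$, and let $\lambda$ be the law of its mean. Then $(\bar v+W_2^2(\chi,\lambda))^{1/2}\ge\Psi(\chi)-\varepsilon/2$ for every $\chi$ with finite second moment.*

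*Proof.* Suppose there are counterexamples with $\delta\to0$. As $|\theta|+s\to\infty$, every weak limit of $\mu_{\theta,s}$ is a point mass, so $\mathrm{KL}(\mu_{\theta,s}\|\mu)\to\infty$. Hence $s$ stays bounded and the measures $\nu$ are tight. Pass to a limit $(s,\nu)$, which satisfies both hypotheses with $\delta=0$.

The quantity $(\bar v+W_2^2(\chi,\lambda))^{1/2}$ is $1$-Lipschitz in each of $\sqrt{\bar v}$ and $\lambda$. It therefore converges uniformly in $\chi$, and it suffices to show that its limit is at least $\Psi(\chi)$.

The identity $\int\mu_{\theta,s}\,d\nu=\mu$ says that

$$\int e^{\theta u}\,\frac{\nu(d\theta)}{z(\theta,s)}=e^{su^2/2}\qquad\text{for almost every }u\in[-1,1].$$

By uniqueness of Laplace transforms, $\nu/z=\mathcal N(0,s)$. Thus $\nu$ is the law of $sU+\sqrt sZ$, and $\mu_{\theta,s}$ is the posterior of the Gaussian channel with $\sigma=s^{-1/2}\in(0,\infty]$. The first hypothesis becomes $I(\sigma)\le R$, so $\sigma\ge\sigma_c$.

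Finally, $\mathrm{mmse}(\sigma)+W_2^2(\chi,\lambda_\sigma)$ is the minimum of $\mathbb E(G-U)^2$ over $G\sim\chi$ that are conditionally independent of $U$ given $Y$. The channel at $\sigma$ is obtained from the channel at $\sigma_c$ by adding noise, so this minimum is at least $\Psi(\chi)^2$. ∎

### B.2 A Single Query

Fix $\varepsilon$ and the corresponding $\delta$. Call $c\in[-1,1]^d$ *typical* if $W_2(L_c,\mu)\le\delta$, and let

$$\mathcal B(x)=\{c\text{ typical}:\ |x-c|<\psi(x)-\varepsilon\sqrt d\}.$$

**Lemma B2.** *There is $b>0$ such that the following holds for large $d$. Let $x,y\in\mathbb R^d$, $s\ge0$, $h_0\in\mathbb R$, and $h(c)=h_0-s|c-y|^2/2$. Put $u=\int(1-\exp(-e^h))\,dP$. Then*

$$\int_{\mathcal B(x)}(1-\exp(-e^h))\,dP\le e^{-bd}(u+e^{-Rd}).$$

*Proof.* If $u<e^{-Rd}$, increase $h_0$ until equality holds. It then suffices to prove the bound $e^{-bd}u$ when $u\ge e^{-Rd}$.

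*Step 1: comparison with a product measure.* For $0\le\beta\le1$, let $P_\beta=z_\beta^{-1}e^{\beta h}P$, with expectation $\mathbb E_\beta$. Each factor of $P_\beta$ is at most $K^2$ times the log-concave density obtained by applying the same tilt to the uniform law. A log-concave density $f$ on $\mathbb R$ satisfies $\mathrm{Var}_f(\log f)\le1$ [24]. Hence $\mathrm{Var}_\beta(\beta h)\le V^2$, where $V=K\sqrt d$.

If $\mathbb E_1h\ge2V$, choose $\beta\in(0,1]$ with $\beta\,\mathbb E_\beta h=2V$, by continuity. Otherwise choose $\beta=1$. By Chebyshev's inequality, with $P_\beta$-probability at least $3/4$ we have $0\le\beta h\le4V$ in the first case and $h\le4V$ in the second. On either event, $\min(1,e^h)\ge e^{\beta h-4V}$.

Since $\frac12\min(1,r)\le1-e^{-r}\le r^\beta$, we obtain $\frac38e^{-4V}z_\beta\le u\le z_\beta$. Consequently

$$\mathrm{KL}(P_\beta\|P)=\beta\,\mathbb E_\beta h-\log z_\beta\le Rd+2V,$$

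and the integral in the lemma is at most $\frac83e^{4V}u\,P_\beta(\mathcal B(x))$.

*Step 2: concentration.* The measure $P_\beta$ is a product of tilts $\mu_{\theta_i,\beta s}$. Let $\bar m$ be its mean, $\bar\mu$ its average marginal, and $\bar v$ its average coordinate variance. Let $e$ be a unit vector parallel to $x-\bar m$. By Hoeffding's inequality, outside an event of $P_\beta$-probability $e^{-\Omega(d)}$,

$$W_2(L_c,\bar\mu)\le\delta,\qquad|c-\bar m|\ge\sqrt{d\bar v}-\tfrac\varepsilon8\sqrt d,\qquad|\langle e,c-\bar m\rangle|\le\tfrac\varepsilon8\sqrt d .$$

For the first inequality, divide $[-1,1]$ into finitely many small bins. The probability bound is uniform in $x$ and $h$.

If $W_2(\bar\mu,\mu)>2\delta$, such a $c$ is not typical. Otherwise Lemma B1 applies to the empirical law of the $\theta_i$. Splitting $c-\bar m$ along $e$ and its orthogonal complement gives

$$|x-c|\ge(|x-\bar m|^2+d\bar v)^{1/2}-\tfrac{3\varepsilon}8\sqrt d\ge\psi(x)-\varepsilon\sqrt d,$$

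where we used $|x-\bar m|^2\ge d\,W_2^2(L_x,L_{\bar m})$. In both cases $P_\beta(\mathcal B(x))\le e^{-\Omega(d)}$, which absorbs the factor $e^{4V}$. ∎

### B.3 Adaptive Queries

**Lemma B3.** *Suppose an algorithm sees the centres only through $M$ adaptive posterior samples, and names a point $x^j$ before receiving the $j$th. The probability that, for some $j$, the $j$th sample is a previously unseen centre in $\mathcal B(x^j)$ is at most $2M^2e^{-bd}$.*

*Proof.* Fix the algorithm's seed, and let $E_{k,j}$ be independent standard exponential variables. A query with weight $w_j(c)=e^{-|c-y_j|^2/2\sigma_j^2}$ can be answered by returning the centre that minimizes $E_{k,j}/w_j(c_k)$.

Run the algorithm a second time with $c_1$ deleted. From now on, $w_j$ and $x^j$ refer to this run, and $\zeta_j$ denotes its $j$th minimum. These objects are independent of $c_1$ and of all $E_{1,j}$. The two runs agree until the first $j$ for which

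$$E_{1,j}<\zeta_jw_j(c_1), \tag{6}$$

and at that query the original run returns $c_1$.

Given the second run, (6) has probability $u_j=\int(1-e^{-\zeta_jw_j})\,dP$. It implies that $c_1$ is among the first $j$ answers of the original run. By symmetry of the centres, $\mathbb Eu_j\le j/n$.

Apply Lemma B2 with $e^h=\zeta_jw_j$. The probability that $c_1$ is first returned at query $j$ and lies in $\mathcal B(x^j)$ is at most $e^{-bd}(j+1)/n$. Sum over the $n$ centres and over $j\le M$. ∎

## C The Lower Bounds

### C.1 Reduction to Posterior Samples

Consider a $Q$-query protocol, and call its law the *real* experiment. In the *ideal* experiment, the state starts from $\pi^{\rm eq}$ and is driven by $\widehat F$. Moreover, $D_\sigma(y)$ in each answer is replaced by the mean of $N=dQ^3$ fresh posterior samples.

By convexity, the relative entropy of a real answer with respect to an ideal one is at most $Q^2d/(2N)$. Attach $N$ samples to each real answer too, drawn from their ideal conditional law given the centres, the query, and the answer. This adds no relative entropy and does not affect the trajectory.

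In both experiments, finish by drawing a posterior sample $c^*$ at $(x_\tau,\eta)$. There are now $M\le(dQ)^5$ samples in all. By (1), Girsanov's theorem, and the chain rule,

$$\mathrm{KL}(\text{real}\,\|\,\text{ideal})\le3/2 .$$

An event of ideal probability $e^{-\Omega(d)}$ therefore has real probability $o(1)$.

The ideal experiment is an algorithm as in Lemma B3. Take $x^j$ to be the visible state when the $j$th sample is drawn. Training samples are assigned time $0$, which is allowed because the ideal initial state can be drawn first. Also, $W_2(L_{x_0},\rho)\le\varepsilon$ with ideal probability $1-e^{-\Omega(d)}$, by concentration.

For small $\kappa$, it follows that with real probability $1-o(1)$:

- **(i)** $\psi(x_0)\ge(\sqrt{C_{\rm diff}}-\varepsilon)\sqrt d$;
- **(ii)** if a typical centre $c$ is first sampled at time $t$, then $|x_t-c|\ge\psi(x_t)-\varepsilon\sqrt d$.

Let $\mathcal A$ be the event that $c^*$ is typical and $|x_\tau-c^*|\le1$. If $x_\tau$ had law $p_{\rm data}$, then $\mathcal A$ would have probability $a_d\to1$. Write $\Delta=\mathrm{NLL}-S_0$. Data processing gives $\Delta\ge-a_d\log\mathbb P(\mathcal A)-H(a_d)$, where $H$ is the binary entropy. Thus, uniformly in $\Delta$,

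$$\mathbb P(\mathcal A)\ge e^{-\Delta}-o(1). \tag{7}$$

### C.2 Proof of Theorem 1(a)

Condition on the centres and the training record. Under the assumptions of Section 2.2, Föllmer's time reversal theorem applies (see [25]). It says that the reversed process is a diffusion with the same noise and drift $-F+2\nabla\log\pi_t$.

Let $\phi$ be a smooth $1$-Lipschitz function of $x$ with bounded Hessian. Subtracting the backward Itô formula from the forward one gives the Lyons–Zheng decomposition [26]:

$$\phi(x_{t'})-\phi(x_t)=\int_t^{t'}v\cdot\nabla\phi\,dr+\tfrac12\big(\overrightarrow M_{t,t'}-\overleftarrow M_{t,t'}\big). \tag{8}$$

The last two terms are increments of a forward and a backward martingale. Each martingale has quadratic variation at most $2\tau$. Its maximum absolute value therefore exceeds $\varepsilon\sqrt d$ with probability at most $2e^{-\varepsilon^2d/4\tau}$.

We use (8) for a mollification of $\psi$ that is within $1$ of $\psi$, and for $\phi_c(x)=\sqrt{1+|x-c|^2}$. The choice $c=c^*$ needs justification in each time direction.

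- In the forward direction, each sampled centre is known from its sampling time onward. We start one martingale at that time and take a union bound over the $M$ samples.
- In the backward direction, $c^*$ is a function of $x_\tau$, the centres, and independent randomness. It is known from the start.

Since $d/\tau\ge\log(dQ)/\kappa$, all these martingales stay below $\varepsilon\sqrt d$ with probability $1-o(1)$, provided $\kappa\le\varepsilon^2/24$.

Intersect this event with $\mathcal A$, (i), and (ii). Let $t^*$ be the time at which $c^*$ is first sampled. Applying (8) on $[0,t^*]$ and on $[t^*,\tau]$ gives

$$\psi(x_0)-\psi(x_{t^*})\le\int_0^{t^*}|v|\,dt+\tfrac32\varepsilon\sqrt d+2,$$

$$|x_{t^*}-c^*|\le\int_{t^*}^\tau|v|\,dt+\varepsilon\sqrt d+2 .$$

Adding these and using (i) and (ii), we get $\int_0^\tau|v|\,dt\ge(\sqrt{C_{\rm diff}}-5\varepsilon)\sqrt d$ for large $d$. By Cauchy–Schwarz and (7),

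$$\tau\Sigma\ge\mathbb E\Big(\int_0^\tau|v|\,dt\Big)^2\ge d\,(\sqrt{C_{\rm diff}}-5\varepsilon)_+^2\,(e^{-\Delta}-o(1)).$$

Shrinking $\varepsilon$ proves (2). ∎

### C.3 Proof of Theorem 2(b)

Use the same reduction with $x^j=G$ for every $j$, and draw $c^*$ at $(x,\eta)$. The total variation hypothesis gives $\mathbb P(\mathcal A)=1-o(1)$. By (i) and (ii),

$$|x-G|\ge(\sqrt{C_{\rm diff}}-2\varepsilon)\sqrt d-1$$

with probability $1-o(1)$. This holds for every $\varepsilon>0$. ∎

## D A Protocol Attaining the Limit

### D.1 Construction

We first prove Theorem 1(b) for $\Delta=0$. Choose $\sigma_-<\sigma_c<\sigma_+$ with $\omega=\sigma_+-\sigma_-$ small, and put $T=T_{\sigma_+}$. For a uniformly random centre $c$, let $\pi_t$ be the law of

$$\Phi_t(c,Z)=(1-\alpha_t)\,T(c+\sigma_tZ)+\alpha_t(c+\eta Z).$$

On $[0,\omega\tau]$, keep $\alpha_t=0$ and lower $\sigma_t$ linearly from $\sigma_+$ to $\sigma_-$. On $[\omega\tau,\tau]$, keep $\sigma_t=\sigma_-$ and raise $\alpha_t$ linearly to $1$.

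The map $z\mapsto\Phi_t(c,z)$ is increasing in each coordinate. So $\pi_t(\cdot\mid c)$ solves the Fokker–Planck equation with the coordinatewise force

$$f(t,x,c)=\partial_t\Phi-\frac{z}{\partial_z\Phi}-\frac{\partial_z^2\Phi}{(\partial_z\Phi)^2},\qquad\text{where }\Phi_t(c,z)=x .$$

As in flow matching [27], set $F(t,x)=\mathbb E[f(t,x,c)\mid\Phi_t=x]$. By (5), $F$ is locally Lipschitz in $x$ with linear growth. The diffusion with this force has marginals $\pi_t$ and current velocity $v_t=\mathbb E[\partial_t\Phi\mid\Phi_t]$. Jensen's inequality gives

$$\frac{\tau\Sigma}d\le L^2\omega+\frac{\mathbb E\big(U+\eta Z-T(U+\sigma_-Z)\big)^2}{1-\omega}.$$

By (3), this tends to $C_{\rm diff}$ as $d\to\infty$ and then $\omega\to0$. We have $\pi_\tau=p_{\rm data}$ exactly. By (4),

$$\mathbb E\,\mathrm{KL}(\pi_0\|\rho^{\otimes d})=\mathbb E\,\mathrm{KL}(p_{\sigma_+}\|q_{\sigma_+}^{\otimes d})=e^{-\Omega(d)}. \tag{9}$$

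### D.2 Computing the Force From the Score

Put $m=m_{\sigma_-}$ and $\gamma=\eta/\sigma_-$. Let $g_t$ be the inverse of

$$y\mapsto(1-\alpha_t)T(y)+\alpha_t(m(y)+\gamma y).$$

We claim that $F(t,x)$ equals $f(t,x,D_{\sigma_t}(g_t(x)))$ up to mean square error $e^{-\Omega(d)}$. In the first phase equality is exact, because $f$ is affine in $c$.

In the second phase, consider one coordinate. Put $y=c+\sigma_-z$ and $y'=g_t(\Phi_t(c,z))$. Then

$$\alpha_t\big(c+\eta z-m(y')-\gamma y'\big)=(1-\alpha_t)\big(T(y')-T(y)\big).$$

Multiply by $y'-y$. Since $T$ is increasing and $\eta z=\gamma(y-c)$,

$$(c-m(y'))(y'-y)\ge\gamma(y'-y+c)(y'-y)\ge-\gamma/4 .$$

The information density $\iota(c,\cdot)$ of the channel at $\sigma_-$ is concave, with derivative $(c-m(\cdot))/\sigma_-^2$. Summing over coordinates and using $d\gamma=O(1)$, we obtain for the full vectors

$$\iota(c,y')\ge\iota(c,y)-O(1).$$

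Since $I(\sigma_-)>R$, the right side exceeds $Rd+\Omega(d)$ with probability $1-e^{-\Omega(d)}$. The other centres are independent of $y'$, so the sum of their weights $e^{\iota(c_k,y')}$ has mean $n-1$. By Markov's inequality, $\mathbb E|D_{\sigma_-}(y')-c|^2=e^{-\Omega(d)}$.

By (5), $|f|+\|\nabla_cf\|\le d^{O(1)}(1+|x|^2)$ for $c\in[-1,1]^d$. The claim follows from Cauchy–Schwarz.

The demon queries $(g_t(x_t),\sigma_t)$ at $Q$ equally spaced times. It clips the latest answer to $[-1,1]^d$ and substitutes it for $c$ in $f$. The map $(t,x)\mapsto D_{\sigma_t}(g_t(x))$ has derivatives bounded by $d^{O(1)}(1+|x|)$. Each fixed moment of $x_t$ is polynomial in $d$, and $\mathbb E|x_t-x_{t'}|^4\le d^{O(1)}|t-t'|^2$. Hence

$$\mathbb E\int_0^\tau|F-\widehat F|^2dt\le d^{O(1)}/Q+e^{-\Omega(d)} .$$

Take $Q$ to be a large power of $d$ and truncate $\widehat F$ at a sufficiently high level. The left side of (1) then tends to $0$.

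### D.3 Positive Excess NLL

Toss a coin with heads probability $e^{-\Delta}$. Add one hidden coordinate, held stationary at $\mathcal N(d,1)$ on heads and at $\mathcal N(-d,1)$ on tails. On heads the visible law follows $\pi_t$, and on tails it stays at $\rho^{\otimes d}$.

Define the force by conditional averaging as before. The demon reads the coin from the sign of the hidden coordinate, with error probability $e^{-\Omega(d^2)}$, so (1) still holds. The bound on $\Sigma$ is multiplied by $e^{-\Delta}$. The output density is at least $e^{-\Delta}p_{\rm data}$, so $\mathrm{NLL}-S_0\le\Delta$. ∎

## E Cost of the Probability Flow

We prove Theorem 2(c), keeping $\sigma_\pm$, $\omega$, and $T$ from Appendix D.

**Above the collapse.** With $r=1/\sigma$, the vector $\xi_r=y_\sigma/\sigma$ solves $d\xi/dr=D_{1/r}(\xi/r)$ with $\xi_0=G$. Let $\bar\xi$ solve the same equation with $m_{1/r}$ in place of $D_{1/r}$. This second vector field is $r$-Lipschitz. Its flow is increasing in each coordinate, so $\sigma_+\bar\xi_{1/\sigma_+}=T^{-1}(G)$.

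De Bruijn's identity and (9) give

$$\int_0^{1/\sigma_+}r\,\mathbb E\big|(D_{1/r}-m_{1/r})(y_{1/r})\big|^2dr\le e^{-\Omega(d)} .$$

For $r\le1/d$, use instead $|D-m|\le2\sqrt d$. Grönwall's inequality then yields $\mathbb E|G-T(y_{\sigma_+})|=o(1)$.

**Below the collapse.** The speed $|dy/d\sigma|=|\mathbb E[Z\mid c+\sigma Z=y_\sigma]|$ is at most $\sqrt d$ plus a nonnegative variable of mean at most $1$. Thus, with probability $1-o(1)$,

$$|y_{\sigma_+}-y_{\sigma_-}|\le2\omega\sqrt d,\qquad|y_{\sigma_-}-y_\eta|\le\sigma_-\sqrt d+d^{1/4},$$

and $y_\eta$ lies within distance $1$ of some centre $c'$.

Write $y_{\sigma_-}=c+\sigma_-Z$, where $c$ is a posterior sample. The information density depends on a centre only through its distance to $y_{\sigma_-}$. Therefore, with probability $1-o(1)$,

$$\iota(c',y_{\sigma_-})\ge\iota(c,y_{\sigma_-})-o(d)\ge Rd+\Omega(d).$$

By Markov's inequality, as in D.2, no centre other than $c$ satisfies this except with probability $o(1)$. So $c'=c$.

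Combining the two parts, with probability $1-o(1)$,

$$|y_\eta-G|=|c-T(c+\sigma_-Z)|+O(\omega\sqrt d).$$

The variables $|y_\eta-G|^2/d$ are uniformly integrable. Let $d\to\infty$, then $\omega\to0$, and apply (3). ∎

## F Hardness for Explicit Scores

### F.1 Construction

Fix a small constant $r>0$, and put $\sigma_0=1/r$ and $\Lambda=\log(1/r)/r$. Let $d=2N$ and $N=km$, where $m$ is a sufficiently large constant multiple of $\log N$. We choose the parameters so that $r^2m$ is an integer. Take two codes in $\{\pm1\}^m$.

- $\mathcal C_1$ is a systematic linear code with $(1-r^2)m$ information bits and distance at least $r^3m$. It exists by the Gilbert–Varshamov argument.
- $\mathcal C_2$ is a list of $\lfloor e^{r^2m}\rfloor$ words. After smoothing at $\sigma_0$, its uniform law has relative entropy $e^{-\Omega(m)}$ from the smoothed uniform law on $\{\pm1\}^m$. It exists by (4), since this channel has information at most $r^2/2$.

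Random choices of both codes work with probability $1-o(1)$.

Let $f$ be an injective or lossy circuit on $\ell=(1-r^2)N$ bits. Let $h$ be a pairwise independent hash from its output space to $\{\pm1\}^N$. For a uniform $\ell$-bit string $w$ and an independent uniform $c\in\mathcal C_2^k$, the unsmoothed data point is

$$x=\big(\Lambda\,\mathrm{Enc}(w),\ h(f(w))\odot c\big).$$

Here $\mathrm{Enc}$ encodes blockwise by $\mathcal C_1$, and $\odot$ is the coordinatewise product.

### F.2 The Score Program

For $\sigma\ge\sigma_0$, use the score of the law in which the second half is replaced by independent uniform signs. This law factors into blocks of length $m$, so its score can be computed by enumeration in polynomial time. Conditioning on $w$ shows that the relative entropy between the two laws at $\sigma_0$ is at most $ke^{-\Omega(m)}$. By de Bruijn's identity, this bounds the integrated score error over $\sigma\ge\sigma_0$.

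For $\sigma<\sigma_0$, decode $w$ from the signs of the first half. Then compute the denoiser conditional on the decoded string, again by enumeration. Each sign is wrong with probability at most $e^{-\Lambda^2/2\sigma^2}$. For small $r$, a binomial tail bound shows that decoding fails with probability at most $k\exp(-r^3m\Lambda^2/8\sigma^2)$. The mean square score error is at most $O(N/\sigma^4)$ times this probability.

The total integrated error is at most $d^{-A}$ once $m/\log N$ is large enough.

### F.3 The Transport Gap

Since $|x|^2$ is constant, $W^2$ equals a known number minus $2\max\mathbb E\langle G,x\rangle$, up to $o(d)$. Put $g_0=\sqrt{2/\pi}$.

**Lossy case.** The second half of $x$ takes at most $e^{r^2N+o(N)}$ values. The Gaussian maximal inequality gives, in expectation and with probability $1-o(1)$,

$$\max_x\langle G,x\rangle\le N\big(\Lambda g_0+\sqrt2\,r+o(1)\big), \tag{10}$$

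where the maximum is over the support.

**Injective case.** We construct $G'=(G^1,G^2)$ from $x$ and independent standard Gaussians $Z_i$.

- On an information coordinate of the first half, set $G^1_i=\mathrm{sign}(x_i)|Z_i|$ if $|Z_i|>r$, and $G^1_i=Z_i$ otherwise.
- On a parity coordinate, set $G^1_i=Z_i$.
- On the second half, set $G^2_i=x_i\epsilon_i|Z_i|$, where the $\epsilon_i$ are independent signs of mean $\sqrt r/2$.

Then

$$\mathbb E\langle G',x\rangle\ge N\big(\Lambda g_0-2\Lambda r^2+g_0\sqrt r/2\big). \tag{11}$$

The vector $G^1$ is exactly standard Gaussian. Given $G^1$, the string $w$ is uniform on a subcube, which has dimension at least $rN/2$ with probability $1-e^{-\Omega(N)}$. Given also $c$, the words $h(f(w))\odot c$ indexed by this subcube are uniform and pairwise independent over the choice of $h$.

The channel $x_i\to G_i^2$ has bounded information density, and its information is at most $r/4<(r/2)\log2$. By (4), $\mathbb E_h\mathrm{KL}(\mathrm{law}(G')\|\mathcal N(0,I_d))=o(N)$. By Talagrand's inequality, with probability $1-o(1)$ over $h$, an exact Gaussian coupling attains (11) up to $o(N)$.

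For small $r$, the difference between (11) and (10) is $(\Gamma-o(1))N$, where

$$\Gamma=g_0\sqrt r/2-2r\log(1/r)-\sqrt2\,r>0 .$$

Take $\varepsilon_0=\Gamma/4$, which does not depend on $A$. An estimator as in item 1 of Theorem 3 then distinguishes injective circuits from lossy ones.

For item 2, round the output to $\{\pm\Lambda\}^N\times\{\pm1\}^N$. Accept if the rounded point $x$ is in the support and $\langle G,x\rangle\ge N(\Lambda g_0+\sqrt2\,r+\Gamma/4)$. Both conditions can be checked in polynomial time.

In the lossy case, acceptance has probability $o(1)$ by (10). In the injective case, the rounded output is in the support with probability $1-o(1)$. The displacement guarantee makes its mean correlation exceed the threshold by $(\Gamma/2-o(1))N$. Since $\mathbb E\langle G,x\rangle^2=O(N^2)$, acceptance has probability bounded away from zero. This contradicts indistinguishability. ∎
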